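# Global Tomography of Directed Adaptive Networks from a Single Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer records the output of one agent in a large adaptive diffusion network. The links are directed, the number of agents is unknown, and the observer can neither inject signals nor see the data that drive the network. We show that the autocorrelation of this one stream determines the entire network: its size, every link between hidden agents, the direction of each link, and the parameters of the algorithm. More precisely, for a directed Erdős–Rényi graph with the Laplacian combination rule, the true network is with high probability the unique smallest network that produces the observed autocorrelation. This holds for all but finitely many step-sizes at each network size, and for every link probability from the connectivity threshold up to $1/2$. It fails below that threshold. The proof extracts the Laplacian up to an orthogonal change of basis, and then shows by an arithmetic argument that the change of basis can only renumber the agents. The result concerns identifiability and consistency; no claim of sample or computational efficiency is made.

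**Index Terms.** Diffusion networks, network tomography, causation, hidden agents, random directed graphs, observability.

## I. Introduction

The output of an agent in a diffusion network mixes its own data with data relayed from all the other agents. It therefore carries a trace of links that the agent never sees. Network tomography asks how much of the topology can be read from such traces.

Matta and Sayed [1] posed this question for a network of unknown size of which only a part is observed. They proved that, when a positive fraction of the agents is monitored, the steady-state correlations classify almost all pairs of *monitored* agents correctly. Their analysis requires symmetric weights. They left open the directed case, which is the one relevant to causation.

This suggests three questions. How few agents need to be monitored? Can the hidden part of the network be learned too? Can the direction of influence be recovered? We show that, for directed random networks, one agent determines everything. The lack of symmetry is what makes the proof work.

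### A. Related Work

The results of [1] were extended to a fixed number of probes in [2] and to dense graphs in [3]; see the survey [4]. For symmetric weights, a difference of two lagged correlations gives the monitored block of the combination matrix exactly [5]. The target in all these works is the subgraph on the monitored agents, which contains no link when there is only one of them.

For directed autoregressive models, [6] identifies parts of the transition matrix in the presence of hidden components. Hidden links are recovered in [7] when they form a directed tree, and in [8] for special configurations of hidden leaders. In a different measurement model, [9] reconstructs sparse undirected random graphs from path delays among polynomially many participants.

Our method is closer to spectral graph theory. Wang and Xu [10] introduced the idea of using the arithmetic of walk matrices to force a rational orthogonal matrix to be a permutation. Xiang [11] recently showed that almost all undirected graphs are determined by their generalized spectrum, and sparse graphs are discussed in [12]. Van Werde [13] studied walk matrices of random directed graphs as $\mathbb Z[x]$-modules at a fixed finite set of primes. Here the data come from one node, the graph may be at the connectivity threshold, and all primes must be controlled together.

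Controllability of dense random graphs was proved by O'Rourke and Touri [14]. Luh and O'Rourke [15, Cor. 1.19] proved it from a single node for directed adjacency matrices with constant link probability. We need, and prove, a version for Laplacians that includes the sparse case.

Several tools are adapted from earlier work. Keeping a short list of dangerous primes follows Nguyen and Wood [16], and is in the spirit of Ekedahl's sieve [17]. Tracking the corank as agents are added follows Costello, Tao and Vu [18]. Counting level sets of kernel vectors and averaging over rows are standard in singularity problems; see [19]. Our two anti-concentration estimates use the methods of Odlyzko [20] and Halász [21].

### B. Main Result

Let $N$ agents run the diffusion algorithm of [1] with the Laplacian rule. Let each directed link be present independently with probability $p$, where $Np-\ln N\to\infty$ and $p\le 1/2$. Theorem 3 states that, with high probability, no other network with at most $N$ agents reproduces the first $2N$ autocorrelation lags of agent 1. The step-size must avoid a finite set that depends on $N$, and almost every step-size avoids these sets for all $N$ at once.

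The number of probes is the least possible, the whole graph is recovered, and the threshold $\ln N$ is sharp. Only second-order statistics are used, so Gaussian data are covered.

*Notation.* We write $e_i$ for the standard basis vectors and $\mathbb 1$ for the all-ones vector. Over any field, $u$ and $v$ are orthogonal if $u^Tv=0$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. A probability is *negligible* if it decays faster than every power of $N$. The letter $C$ denotes absolute constants.

## II. The Problem

### A. The Adaptive Diffusion Network

For $i\ne j$, set $g_{ij}=1$ if agent $i$ *listens to* agent $j$, and $g_{ij}=0$ otherwise. Let $G=[g_{ij}]$ have zero diagonal, and put

$$L=\operatorname{diag}(G\mathbb 1)-G,\qquad d_{\max}=1+\max_i L_{ii}.$$

Given a step-size $\mu\in(0,1)$ and a parameter $\lambda\in(0,1]$, the Laplacian rule of [1] gives the combination matrix

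$$A=(1-\mu)W,\qquad W=I-\varepsilon L,\qquad \varepsilon=\lambda/d_{\max}. \tag{1}$$

The matrix $W$ is right-stochastic and has a positive diagonal. We call the triple $(G,\mu,\lambda)$ a *network*. Its outputs obey

$$\boldsymbol y_n=A\boldsymbol y_{n-1}+\mu\,\boldsymbol x_n,\qquad \boldsymbol y_0=0, \tag{2}$$

where the data $\boldsymbol x_i(n)$ are i.i.d. across agents and time, with mean zero and variance one.

In the random model $\mathscr B^\star(N,p)$, the entries $g_{ij}$, $i\neq j$, are independent Bernoulli variables with parameter $p=p_N$, and $d=Np$ satisfies

$$\boxed{d-\ln N\to\infty,\qquad p\le 1/2.} \tag{3}$$

### B. Tomography from One Agent

The observer sees only agent 1. Its steady-state autocorrelation is

$$r(k)=[A^kR_0]_{11},\qquad R_0=\mu^2\sum_{m\ge0}A^m(A^T)^m. \tag{4}$$

As in [1], we first treat the correlations as known exactly.

Two ambiguities cannot be avoided. First, the hidden agents have no labels. We therefore write $G'\cong G$ when the graphs differ by a renumbering that fixes agent 1. Second, one can add agents to which nobody listens without changing $r$. We therefore look for the smallest network that explains the data.

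## III. Information Carried by One Stream

For symmetric $A$, the series in (4) telescopes, and the correlations give the powers of $A$ directly [5]. For directed graphs it does not. Its terms can nevertheless be separated, because they carry different powers of $1-\mu$.

**Lemma 1 (Separation of mixed moments).** *For every $N$ and $\lambda$ there is a finite set $\mathcal M_N(\lambda)\subset(0,1)$ of numbers algebraic over $\mathbb Q(\lambda)$ with the following property. Let $(G,\mu,\lambda)$ have $N$ agents, with $L_{11}\ge1$ and $\mu\notin\mathcal M_N(\lambda)$. If a network $(G',\mu',\lambda')$ with at most $N$ agents has the same autocorrelation, then $\mu'=\mu$, $\varepsilon'=\varepsilon$, and*

$$\boxed{e_1^TL^a(L^T)^be_1=e_1^TL'^a(L'^T)^be_1\quad\text{for all }a,b\ge0.} \tag{5}$$

*Proof:* See Appendix A. ∎

At each size, all sufficiently small step-sizes are therefore allowed. A step-size transcendental over $\mathbb Q(\lambda)$ is allowed at every size.

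Equation (5) specifies the inner products of the vectors $(L^T)^ke_1$. Two obstacles remain. These vectors might span only part of $\mathbb R^N$. Even if they span all of it, their inner products determine $L$ only up to an orthogonal change of basis, which in general destroys the pattern of links.

## IV. Behavior of the Random Laplacian

The next two theorems remove these obstacles in turn.

**Theorem 1 (Observability from one agent).** *Under the model $\mathscr B^\star(N,p)$, w.h.p. the vectors $(L^T)^ke_1$, $k\ge0$, span $\mathbb R^N$.*

*Proof:* See Appendix C. ∎

A *word* is a finite product of factors, each equal to $L$ or $L^T$. The empty word is the identity.

**Theorem 2 (Generation of the integer lattice).** *Under the model $\mathscr B^\star(N,p)$, w.h.p.*

$$\boxed{\operatorname{span}_{\mathbb Z}\{\omega e_1:\ \omega\text{ a word}\}=\mathbb Z^N.} \tag{6}$$

*Proof:* See Appendices D and E. ∎

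Statement (6) says that the vectors $\omega e_1$ have full rank modulo every prime. To prove it, we find many such vectors that are independent of some of the randomness in the graph. They then act as additional, virtual probes.

Direction supplies these probes in two ways. In a sparse graph, different short words follow different patterns of orientations away from agent 1, and they depend only on a small neighborhood. In a denser graph, we use powers of $L^T-L$, a matrix that is unchanged when two opposite links are added together.

## V. Consistent Global Tomography

**Theorem 3 (One agent determines the network).** *Under the model $\mathscr B^\star(N,p)$, w.h.p. the graph $G$ has the following property. For every $\lambda\in(0,1]$, every $\mu\in(0,1)\setminus\mathcal M_N(\lambda)$, and every network $(G',\mu',\lambda')$ with at most $N$ agents,*

$$\boxed{r'(k)=r(k)\ \text{ for }0\le k<2N\quad\Longrightarrow\quad G'\cong G,\ \ \mu'=\mu,\ \ \lambda'=\lambda.} \tag{7}$$

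*Proof:* Let $G$ satisfy the conclusions of Theorems 1 and 2. In particular, $L_{11}\geq1$. By the Cayley–Hamilton theorem, $r-r'$ obeys a monic linear recurrence of order at most $2N$. It therefore vanishes identically, and Lemma 1 applies.

By (5) and Theorem 1, the assignment $(L^T)^ke_1\mapsto(L'^T)^ke_1$ extends to a linear isometry $Q$ defined on $\mathbb R^N$. Hence $G'$ has exactly $N$ agents, $Q$ is orthogonal, $Qe_1=e_1$, and $QL^TQ^T=L'^T$. Transposing gives $QLQ^T=L'$.

It follows that $Q\omega e_1=\omega'e_1$ for every word $\omega$, where $\omega'$ is the same word in $L'$ and $L'^T$. The right-hand side is an integer vector, so (6) shows that $Q$ is an integer matrix. An orthogonal integer matrix is a signed permutation. Taking absolute values of the entries in $QLQ^T=L'$ yields $G'\cong G$. Finally, $d'_{\max}=d_{\max}$ and $\varepsilon'=\varepsilon$ give $\lambda'=\lambda$. ∎

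The competing graph $G'$ is arbitrary. It need not be random, sparse or connected. The theorem also yields a consistent estimator that does not know $N$ or $p$.

**Corollary 1 (Consistency from one trajectory).** *Let $G$ have the property in Theorem 3. Suppose that $\lambda$ and $\mu\notin\mathcal M_N(\lambda)$ are known and that the data have finite fourth moments. Put*

$$\hat r_n(k)=\frac1n\sum_{t=1}^{n-k}\boldsymbol y_1(t+k)\boldsymbol y_1(t).$$

*Among graphs with at most $n$ agents whose autocorrelation is within $n^{-1/4}$ of $\hat r_n(k)$ for all $k\le\ln n$, let $\hat G_n$ be one with the fewest agents, if any exists. Then $\mathbb P[\hat G_n\cong G]\to1$ as $n\to\infty$.*

*Proof:* The output is a linear process with geometrically decaying coefficients. Thus $\mathbb E[(\hat r_n(k)-r(k))^2]=O(1/n)$ uniformly for $k\le\ln n$, and Chebyshev's inequality shows that $G$ passes the test with probability tending to one. There are finitely many graphs $G'\not\cong G$ with at most $N$ agents. By (7), each differs from $G$ at some fixed lag, and so fails the test with probability tending to one. ∎

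## VI. Illustrative Examples

### A. Below the Connectivity Threshold

Suppose that $Np-\ln N\to-\infty$. The columns of $G$ are independent and $N(1-p)^{N-1}\to\infty$. Hence w.h.p. some hidden agent has no listener. Delete it, and adjust $\lambda$ so that $\varepsilon$ is unchanged. The resulting smaller network produces exactly the same stream at agent 1. Thus (7) fails for every step-size, and the threshold in (3) is sharp.

### B. An Exceptional Pair of Graphs

The Shrikhande graph and the $4\times4$ rook's graph are nonisomorphic strongly regular graphs with the same parameters. Regard each edge as two opposite links. The diagonal entries of every power of $L$ depend only on those parameters, so the two networks have the same autocorrelation for all $\mu$ and $\lambda$. Theorem 3 therefore cannot extend to every connected graph.

## VII. Concluding Remarks and Open Issues

For the networks considered here, hiding all agents but one causes no loss of identifiability. The cost of partial observation lies in precision and computation. Our argument uses fine arithmetic information in the correlations, and the estimator in Corollary 1 is an exhaustive search. It does not replace the practical local estimators of [1]–[5], several of which also cover more general combination rules.

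Three questions remain open. Does the theorem hold at a prescribed rational step-size, such as $\mu=0.1$ with $\lambda=0.5$? Can a larger strongly connected network imitate the true one? Is there an analogue for the uniform averaging rule simulated in [1], whose weights have many different denominators?

## Appendix A: Proof of Lemma 1

By (4),

$$\frac{r(k)}{(1-\mu)^k}=\sum_j[W^k]_{1j}[R_0]_{j1}. \tag{8}$$

If $[W^k]_{1j}>0$, then $[R_0]_{j1}\ge\mu^2[A^k]_{jj}[A^k]_{1j}>0$. Thus (8) is an average of positive entries of $R_0$, and stays between two positive constants. It follows that $r(k)^{1/k}\to1-\mu$, so $\mu'=\mu$.

Define

$$\Gamma(a,b)=e_1^TW^a(W^T)^be_1,\qquad \Phi_k(t)=\sum_{m\ge0}\Gamma(m+k,m)\,t^m .$$

Each $\Phi_k$ is an entry of $(W^k\otimes I)(I-tW\otimes W)^{-1}$, and hence is a rational function over $\mathbb Q(\varepsilon)$. The sequence (8) equals $\mu^2\Phi_k((1-\mu)^2)$.

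Since $\Phi_1(0)=W_{11}<1=\Phi_0(0)$, the function $\Phi_1-\Phi_0$ is nonzero. For each $G$ with $L_{11}\geq 1$, place in $\mathcal M_N(\lambda)$ the values of $\mu$ for which this function vanishes at $(1-\mu)^2$.

For any other $\mu$, the sequence (8) is bounded and nonconstant. It obeys the recurrences given by the characteristic polynomials of both $W$ and $W'$, and hence by their greatest common divisor. If that divisor were a power of $x-1$, the sequence would be a polynomial in $k$, which is impossible. So $W$ and $W'$ share an eigenvalue other than 1. This gives $\varepsilon'=\varepsilon\theta/\theta'$ for nonzero eigenvalues $\theta$ of $L$ and $\theta'$ of $L'$.

Only finitely many triples $(G,G',\varepsilon')$ are therefore possible. Their list does not depend on $\mu$, and each $\varepsilon'$ is algebraic over $\mathbb Q(\lambda)$. For each triple with $\Gamma'\ne\Gamma$, the symmetry of $\Gamma$ and $\Gamma'$ gives a $k$ with $\Phi'_k\neq\Phi_k$. Add to $\mathcal M_N(\lambda)$ the finitely many $\mu$ for which these two functions agree at $(1-\mu)^2$. All excluded values are algebraic over $\mathbb Q(\lambda)$.

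For the remaining step-sizes, $\Gamma'=\Gamma$. The identities

$$1-\Gamma(1,0)=\varepsilon L_{11},\qquad \Gamma(1,1)-\Gamma(1,0)^2=\varepsilon^2L_{11}$$

give $\varepsilon'=\varepsilon$. Substituting $L=(I-W)/\varepsilon$ proves (5). ∎

## Appendix B: Estimates Valid over All Fields

From now on, $N$ is large and

$$\delta=1/200,\qquad s=\lceil(\ln N)^2\rceil .$$

A vector of length $N$ is *spread* if, for every value $c$, more than $\delta N$ of its coordinates differ from $c$.

A *point* is a pair $(F,\theta)$, where $F$ is an algebraically closed field and $\theta\in F$. The rank of a matrix over $\mathbb Z[x]$ at a point depends only on the prime ideal $\{f:f(\theta)=0\}$, and we identify the point with this ideal. We use two standard facts:

- If $\mathfrak p\subseteq\mathfrak q$, the rank at $\mathfrak q$ is at most the rank at $\mathfrak p$.
- A strictly increasing chain of prime ideals in $\mathbb Z[x]$ has at most three members, so every point has height 0, 1 or 2.

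A matrix is *admissible* if it has at most $N^3$ columns and its entries have the form $a+bx$, with integers $|a|,|b|\le2^{N^3}$.

**Lemma 2 (A short list of points).** *Every admissible matrix $P$ has a set $\mathcal W(P)$ of at most $N^{21}$ points such that each point $\mathfrak q$ contains some $\mathfrak p\in\mathcal W(P)$ at which $P$ has the same rank as at $\mathfrak q$.*

*Proof:* Put $n=N^3$. For $0\le j\le n$, let $I_j$ be the ideal generated by the minors of order $j+1$. Let $\mathcal W(P)$ consist of the minimal primes over these ideals. If the rank at $\mathfrak q$ is $j$, then $\mathfrak q$ contains a minimal prime over $I_j$, and the rank there is also $j$.

It remains to count. Every minor has degree at most $n$ and coefficient $\ell_1$-norm at most $2^{2n^2}$. By Mignotte's bound [22], each of its factors has norm at most $2^n\cdot2^{2n^2}$. The zero ideal has one minimal prime. If $I_j\neq0$, fix a nonzero generating minor $f$. A minimal prime $\mathfrak p$ over $I_j$ contains an irreducible factor $\phi$ of $f$.

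If $\phi$ divides all the generators, then $\mathfrak p=(\phi)$. Otherwise fix a generator $g$ not divisible by $\phi$. There are two cases.

- If $\phi$ is a prime number, it is one of at most $2n^2$. Then $\mathfrak p$ is determined by one of at most $n$ irreducible factors of $g$ modulo $\phi$.
- If $\phi$ is nonconstant, it is one of at most $n$. Then $\mathfrak p$ contains the nonzero resultant of $\phi$ and $g$, which has size at most $2^{5n^3}$ by Hadamard's inequality. So $\mathfrak p$ is determined by one of at most $5n^3$ primes $\ell$, and one of at most $n$ irreducible factors of the primitive polynomial $\phi$ modulo $\ell$.

The total is at most $7n^5(n+1)\le n^7$. ∎

A row is *redundant for $P$* at a point if it lies in the row space of $P$ there. Equivalently, it annihilates the kernel of $P$.

**Lemma 3 (Simultaneous redundancy).** *Let $P$ be a fixed admissible matrix, and let $b_1,\dots,b_{3t}$ be independent random admissible rows. Call a point $\rho$-regular if each $b_i$ is redundant for $P$ there with probability at most $\rho$. The probability that all $3t$ rows are redundant at some $\rho$-regular point is at most $3N^{21}\rho^t$.*

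*Proof:* Split the rows into three batches of size $t$. Let $P_j$ be $P$ with the first $j$ batches appended. Suppose that all rows are redundant at a $\rho$-regular point $\mathfrak p_3$, and let $\sigma$ be the rank of $P$ there.

For $j=2,1,0$ in turn, we choose $\mathfrak p_j\subseteq\mathfrak p_{j+1}$ in $\mathcal W(P_j)$ at which $P_j$ has rank $\sigma$. Lemma 2 allows this because

$$\sigma=\operatorname{rank}P_j(\mathfrak p_3)\le\operatorname{rank}P_j(\mathfrak p_{j+1})\le\operatorname{rank}P_{j+1}(\mathfrak p_{j+1})=\sigma .$$

The four ideals cannot all be distinct, so $\mathfrak p_j=\mathfrak p_{j+1}$ for some $j$. Batch $j+1$ is then redundant for $P_j$ at $\mathfrak p_j$.

Any row redundant for $P_j$ at $\mathfrak p_j$ is also redundant for $P$ at $\mathfrak p_3$, since appending it leaves the rank at most $\sigma$. Thus a fresh copy of any row in batch $j+1$ is redundant for $P_j$ at $\mathfrak p_j$ with probability at most $\rho$.

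Now condition on the first $j$ batches, and take a union bound over the members of $\mathcal W(P_j)$ that have this last property. Summing over $j$ proves the lemma. ∎

A *$p$-sign* is a variable with values in $\{0,1,-1\}$ that is nonzero with probability $p\le1/2$. Bernoulli variables are included.

**Lemma 4 (Random sums).** *Let the $a_j$ be vectors over any field, and suppose that every subspace of dimension less than $k$ misses at least $m$ of them. For independent $p$-signs $X_j$ and any vector $a$,*

$$\mathbb P\Big[\sum_jX_ja_j=a\Big]\le2^{-k}+ke^{-2pm/k}. \tag{9}$$

*Proof:* Condition on the signs and absorb them into the $a_j$. Generate the Bernoulli variables by placing each index in a pool with probability $2p$, and retaining it according to a fair coin. The pool is the union of $k$ independent pools with inclusion probability $p'$, where $(1-p')^k=1-2p$.

From these pools in turn, select a vector outside the span of those already selected. Each attempt fails with probability at most $(1-p')^m\le e^{-2pm/k}$. If all succeed, condition on the coins of the unselected indices. At most one of the $2^k$ remaining outcomes gives the sum $a$. ∎

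For an $N\times N$ integer matrix $X$, call a pair of index sets $(U,Z)$ *flat* if $1\le|U|\le\delta N$ and, over some field, there is a vector $z$ with support exactly $U$ such that $Xz$ is constant outside $U\cup Z$.

**Lemma 5 (No small supports).** *Assume (3). Suppose that, for every $U$, the entries of $X$ in the block $U^c\times U$ are independent $p$-signs.*

*(i) For a fixed $Z$ with $|Z|\le1/p$, w.h.p. no pair $(U,Z)$ is flat. The bound is uniform in $Z$.*

*(ii) If $d\ge(\ln N)^2$, the probability that some pair with $|Z|\le|U|$ is flat is negligible.*

*Proof:* Write $m=|U|$. In (ii), we may enlarge $Z$ so that $|Z|=m$. The number of pairs is then $\binom Nm$ in (i) and $\binom Nm^2$ in (ii).

First let $m\le1/p$. The pair is not flat if, outside $U\cup Z$, one row has no nonzero entry in $U$ and another has exactly one. Its probability of being flat is therefore at most

$$(3/4)^{N/2}+\exp\{-m(d-2)(1-p)^{m-1}\}.$$

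There are $e^{o(N)}$ pairs in this range, so the first term contributes negligibly. If $mp\le1/d$, the second term is at most $e^{-m(d-3)}$, and $\binom Nm\le N^m$. Otherwise it is at most $e^{-m(d-2)/e}$, and $\binom Nm\le(ed^2)^m$. The resulting geometric sums tend to zero in (i) and are negligible in (ii).

Now let $m>1/p$. If the pair is flat, the independent rows $(X_{i,U},1)$, $i\notin U\cup Z$, annihilate a vector $(z,-a)$ with $z$ nonzero throughout $U$. Some $m$ of these rows therefore span all of them. Fix those $m$ rows and condition on them. At least $0.98N$ rows remain, and Lemma 4 with $k=1$ shows that the point in question is $2/3$-regular. By Lemma 3, the pair is flat with probability at most

$$\binom Nm\,3N^{21}(2/3)^{\lfloor0.98N/3\rfloor}\le e^{-0.09N}, \tag{10}$$

where we used $\binom Nm\le e^{0.032N}$. A union bound completes both parts. ∎

We record one consequence. Suppose that no pair $(U,Z)$ is flat for $G$. Then, over every field,

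$$v\neq0,\quad v_1=0,\quad [Lv]_i=\theta v_i\ \text{ for all }i\notin Z\quad\Longrightarrow\quad v\text{ is spread}. \tag{11}$$

Indeed, for any $c$, the vector $z=v-c\mathbb 1$ is nonzero, and $Gz$ equals $-\theta c$ outside $\operatorname{supp}(z)\cup Z$.

## Appendix C: Proof of Theorem 1

Put $\eta=e^{-12}$. Call $v\in\mathbb C^N$ *$t$-diffuse* if it is spread and at least $(1-\eta)N$ of its coordinates lie in level sets of size at most $t$. Call row $u$ *heavy* if $L_{uu}\ge d/2$.

**Lemma 6 (One row against a diffuse vector).** *For fixed $u$, $\theta\in\mathbb C$, and $t$-diffuse $v$,*

$$\mathbb P\big[\text{row }u\text{ is heavy and }[Lv]_u=\theta v_u\big]\le\frac{Ct}{N\sqrt d}. \tag{12}$$

*Proof:* The equation reads $\Sigma=a$, where $\Sigma=\sum_jg_{uj}a_j$, $a_j=v_u-v_j$ and $a=\theta v_u$. After applying a suitable $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$, we may assume that these numbers are integers and that distinct $a_j$ remain distinct.

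Let $J$ consist of the indices other than $u$ in level sets of size at most $t$. Then $|J|\ge(1-2\eta)N$. The probability that $u$ listens to at least $d/4$ agents outside $J$ is at most $(8e\eta)^{d/4}\le N^{-2}$. Otherwise, a heavy row contains at least $d^2/32$ ordered pairs of distinct neighbors in $J$. For distinct $j,j'\in J$,

$$\mathbb P[g_{uj}=g_{uj'}=1,\ \Sigma=a]\le4p^2\,\mathbb P[\Sigma+a_j+a_{j'}=a].$$

Set $\varphi(\alpha)=|J|^{-1}\sum_{j\in J}e^{2\pi\mathrm i\alpha a_j}$ and $\psi=1-\operatorname{Re}\varphi$. Sum over $j,j'$, and apply Fourier inversion with the inequality $|1-p+pe^{\mathrm iy}|\le e^{-p(1-p)(1-\cos y)}$. This bounds the probability in (12) by

$$N^{-2}+128\int_0^1|\varphi|^2e^{-d\psi/4}\,\mathrm d\alpha. \tag{13}$$

By Parseval's identity, $\int|\varphi|^2\le t/|J|$. Since $v$ is spread, $\int\psi\ge\delta/2$.

Let $T_y=\{\psi\le y\}\subseteq\mathbb R/\mathbb Z$. The set $T_{\delta/4}$ has measure less than one. Its measure is also at most $4t/|J|$, because $|\varphi|\ge1/2$ on it. The function $\sqrt\psi$ is subadditive, so the $j$-fold sumset of $T_y$ lies in $T_{j^2y}$.

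Nonempty compact subsets of the circle satisfy $|E+E'|\ge\min\{1,|E|+|E'|\}$ [23]. Taking $j=\lfloor\sqrt{\delta/(4y)}\rfloor$ gives $|T_y|\le Ct\sqrt y/N$ for $0<y\le\delta/4$. Hence $T_{\delta/4}$ contributes at most $Ct/(N\sqrt d)$ to the integral in (13). Its complement contributes at most $e^{-\delta d/16}t/|J|$. ∎

*Proof of Theorem 1:* The orthogonal complement of the vectors $(L^T)^ke_1$ is invariant under $L$. It thus suffices to exclude a complex eigenvector $v$ of $L$ with $v_1=0$. Let $\theta$ denote its eigenvalue.

W.h.p. every such $v$ is spread, by (11). Each row fails to be heavy with probability at most $e^{-d/9}\le N^{-1/9}$. So w.h.p. at most $N^{0.9}$ rows are not heavy. We work on these events.

*Step 1: W.h.p. every such eigenvector is 1-diffuse.* Let $t$ be the largest integer for which at least $\eta N$ coordinates of $v$ lie in level sets of size at least $t$. Then $v$ is $t$-diffuse. Suppose that $t\ge2$.

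Partition the agents into these level sets and singletons. The partition has $N-m$ classes, with $m\ge\eta N/2$. For given $t$ and $m$, there are at most $3^N(N/t)^m$ such partitions. To see this, mark the singletons and one representative of each other class, and assign each of the $m$ remaining agents to one of at most $N/t$ representatives.

Let $\Pi$ be the $N\times(N-m)$ indicator matrix of the partition. The matrix $(L-xI)\Pi$ has full column rank over $\mathbb C(x)$, but not at $\theta$. Extend a row basis at $\theta$ to a row basis $\mathcal I$ over $\mathbb C(x)$. The determinant on $\mathcal I$ is a nonzero polynomial with root $\theta$. At that root, the other $m$ rows annihilate the kernel of the rows in $\mathcal I$.

Fix the partition and $\mathcal I$, and condition on the rows in $\mathcal I$. At each of the at most $N$ roots, fix a kernel vector whose image under $\Pi$ is $t$-diffuse, if one exists. Apply Lemma 6 to the other rows, which are independent. A union bound over the partition, the set $\mathcal I$, the root and the set of heavy rows gives

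$$3^N\Big(\frac Nt\Big)^m4^NN\Big(\frac{Ct}{N\sqrt d}\Big)^{m-N^{0.9}}\le12^Ne^{o(N)}\Big(\frac C{\sqrt d}\Big)^{\eta N/2}.$$

Since $d\to\infty$, the sum over $t$ and $m$ tends to zero.

*Step 2: W.h.p. no such eigenvector is 1-diffuse.* Let $P(x)$ be $L-xI$ without its first column. We identify its kernel vectors with vectors whose first coordinate is zero. Its left kernel over $\mathbb C(x)$ is spanned by a vector $y(x)$ of polynomials with no common root.

Thus $y(\theta)\ne0$ and $y(\theta)^TP(\theta)=0$. Lemma 5(i), applied to $G^T$ with $Z=\{1\}$, shows that w.h.p. $y(\theta)$ has more than $\delta N$ nonzero entries. For each such entry $u$, deleting row $u$ leaves a matrix $P_u(x)$ that is nonsingular over $\mathbb C(x)$ and has the same kernel at $\theta$.

Let $\mathcal E_u$ be the following event: row $u$ is heavy, $\det P_u\not\equiv0$, and at some root of this determinant the kernel of $P_u$ contains a 1-diffuse vector and is annihilated by row $u$. Conditioning on the other rows, Lemma 6 gives

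$$\mathbb P[\mathcal E_u]\le N\cdot\frac C{N\sqrt d}=\frac C{\sqrt d}.$$

A 1-diffuse eigenvector with $v_1=0$ forces at least $\delta N/2$ of these events to occur. By Markov's inequality, this has probability $O(d^{-1/2})$. ∎

## Appendix D: Proof of Theorem 2 for $d\le(\ln N)^{20}$

We begin with a reduction valid at every density. A proper subgroup of $\mathbb Z^N$ lies in the kernel of a nonzero homomorphism to $\mathbb F_\ell$, for some prime $\ell$. So if (6) fails, then over the algebraic closure $F$ of some $\mathbb F_\ell$,

$$V=\{v\in F^N:\ v^T\omega e_1=0\text{ for all words }\omega\}\ne\{0\}. \tag{14}$$

This space is invariant under both $L$ and $L^T$.

Now assume $d\le(\ln N)^{20}$. Put $k=28$, $T=3s(k+1)$ and $h=\lceil\log_2T\rceil+1$.

*Step 1: Virtual probes.* Ignoring orientations, let $B$ and $B^\circ$ be the balls of radii $h$ and $h-1$ around agent 1. By breadth-first search, reveal all $g_{ij}$ with $i$ or $j$ in $B^\circ$.

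Since $(2d)^{3h}=N^{o(1)}$, first-moment bounds show that w.h.p. $|B|\le N^{1/10}$ and the revealed links form a tree. Here two opposite links count as a cycle. Also, w.h.p. every agent in $B^\circ$ has a child that listens to it and a child to which it listens. Indeed, while at most $N^{1/10}$ agents have been reached, each explored agent fails this requirement with conditional probability at most $2e^{-d/2}\le2N^{-1/2}$.

We restrict to explorations with these properties. Call the agents outside $B$ *far*. Given the exploration, their rows are independent, and their off-diagonal entries in columns outside $B^\circ$ are still independent Bernoulli variables.

Consider the $2^{h-1}\ge T$ words $\omega=\omega_h\cdots\omega_1$ with $\omega_h=L$, and put $f_\omega=\omega e_1$. These vectors are supported on $B$ and determined by the exploration.

For each such word, descend the tree from agent 1. At step $j$, move to a child that listens to the current agent if $\omega_j=L$, and to a child that the current agent listens to if $\omega_j=L^T$. Let $i_\omega$ be the endpoint. Because paths in a tree are unique,

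$$[f_{\omega'}]_{i_\omega}=\begin{cases}(-1)^h,&\omega'=\omega,\\0,&\omega'\ne\omega,\end{cases}\qquad\quad L_{u,i_\omega}=0\quad\text{for }u\in B^\circ. \tag{15}$$

*Step 2: Dependencies involve many far rows.* We claim that w.h.p., at every point, each nontrivial relation

$$y^T(L-\theta I)+\sum_\omega c_\omega f_\omega^T=0 \tag{16}$$

has $y_u\ne0$ for at least $\delta N/2$ far agents $u$.

Let $U=\operatorname{supp}(y)\setminus B^\circ$. For $j\notin U\cup B$, equation (16) gives $\sum_{u\in U}y_ug_{uj}=0$. These equations involve only unrevealed entries. Apply Lemma 5(i), with $Z=B$, to $G^T$ with its revealed entries replaced by fresh copies. It shows that w.h.p. every relation has either $|U|>\delta N$ or $U=\emptyset$.

If $U=\emptyset$, then (15) forces all $c_\omega$ to vanish. Choose a deepest agent $u$ in the support of $y$, and a child $j$ to which it listens. Column $j$ of (16) gives $y_u=0$, a contradiction. This proves the claim.

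*Step 3: Deleting random rows.* Draw agents $u_1,\dots,u_T$ independently and uniformly, independently of $G$. Split them into $k+1$ blocks of length $3s$. W.h.p. the first $3sk$ of them are distinct and far.

Let $P_j$ consist of $e_1^T$, all the rows $f_\omega^T$, and the rows of $L-xI$ other than $u_1,\dots,u_j$. At any point, the kernels $V_j$ of these matrices increase with $j$. By Lemma 5(i) and (11) with $Z=\{u_1,\dots,u_{3sk}\}$, w.h.p. every nonzero vector of $V_{3sk}$ is spread, at every point.

Fix a space $V'$ of dimension at least $k'$ whose nonzero vectors are all spread. A far row $u$ annihilates it only if

$$\sum_{j\notin B^\circ}g_{uj}(v_u-v_j)=\theta v_u\qquad\text{for all }v\in V'.$$

Any space of fewer than $k'$ independent linear functionals on $V'$ has a common nonzero null vector, and that vector is spread. Such a space therefore misses at least $\delta N/2$ of the functionals $v\mapsto v_u-v_j$, $j\notin B^\circ$. By Lemma 4, the row annihilates $V'$ with probability at most $2/3$ if $k'=1$, and at most $2^{-27}$ if $k'=28$.

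Let $\mathcal A_b$ be the event that block $b$ consists of distinct far agents whose rows are all redundant for $P_{3sb}$ at some $\rho_b$-regular point. Here $\rho_b=2/3$ for $b\le k$, and $\rho_{k+1}=2^{-27}$. Condition on the exploration, the drawn agents and the rows outside block $b$. Lemma 3 gives

$$\mathbb P[\mathcal A_b]\le3N^{21}\rho_b^{\,s}. \tag{17}$$

*Step 4: Conclusion.* Let $\mathcal D$ be the event that (6) fails, all the high-probability properties above hold, and none of $\mathcal A_1,\dots,\mathcal A_k$ occurs. This event does not depend on the last block. By (17), it suffices to show that $\mathbb P[\mathcal D]\to0$.

On $\mathcal D$, the space (14) contains an eigenvector of $L$. Choose one as a function of $G$, and work at the corresponding point. Then $V_0\ne\{0\}$. Each of the first $k$ blocks strictly enlarges the kernel, since otherwise the corresponding event $\mathcal A_b$ would occur. Hence $\dim V_{3sk}\ge k$.

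The relations (16) form a space of dimension at least $T$. While fewer than $T$ rows have been deleted, some nontrivial relation avoids all of them. By Step 2, at least $\delta N/2$ remaining far rows can then each be deleted without changing the kernel.

With conditional probability at least $(\delta/2)^{3s}$, every draw in the last block is such a row. In that case $\mathcal A_{k+1}$ occurs. Since $(2/\delta)^3<2^{26}$,

$$\mathbb P[\mathcal D]\le(2/\delta)^{3s}\,\mathbb P[\mathcal A_{k+1}]\le3N^{21}2^{-s}\to0. \qquad ∎$$

## Appendix E: Proof of Theorem 2 for $d>(\ln N)^{20}$

Put $S=L^T-L=G-G^T$. Its entries above the diagonal are independent $\bar p$-signs, where $\bar p=2p(1-p)\in[p,1/2]$. Let

$$K=[\,e_1,\ Se_1,\ \dots,\ S^{N-1}e_1\,],$$

and let $\mathcal K$ be its column space over the field under consideration.

The space (14) is invariant under $S$ and $L$, and orthogonal to $\mathcal K$. It is therefore enough to prove that, w.h.p., at no point is there a vector $v$ with

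$$v\neq0,\qquad Sv=\theta v,\qquad f^TLv=0\ \text{ for all }f\in\mathcal K. \tag{18}$$

We use the parameters

$$\kappa=s+1,\qquad m=24\kappa^2s^2,\qquad h=(m+1)(\lceil\log_2N\rceil+1)=O((\ln N)^9).$$

Steps 1–3 establish properties of $S$ alone.

*Step 1: W.h.p. every eigenvector of $S$, over every field, is spread.* Lemma 5 excludes small supports. It remains to exclude an eigenvector equal to 1 outside a set $U$ of size $\lfloor\delta N\rfloor$.

For each $U$, fix a disjoint set $U'$ of the same size, and let $U''$ consist of the remaining agents. Condition on all entries except those between $U''$ and $U'$. The rows

$$\Big(S_{i,U},\ \sum_{j\notin U}S_{ij},\ 1\Big),\qquad i\in U'',$$

are independent, and they all annihilate $(v_U,1,-\theta)$. By Lemma 4, each annihilates a fixed vector of this form with probability at most $2/3$. Choose $|U|+1$ spanning rows and apply Lemma 3 as in (10). This gives the bound $e^{-0.09N}$, which survives the union over $U$.

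*Step 2: W.h.p. every eigenspace has dimension at most $\kappa$.* Let $S_n$ be the principal submatrix on the last $n$ agents, for $n\ge n_0=\lceil N/5\rceil$. By Lemma 5(ii), except with negligible probability, all left and right eigenvectors of $S_n$ have more than $\delta n$ nonzero entries.

Consider a fixed point at which $S_n-xI$ has corank at least $s$, and add one agent. By Lemma 4, with probability at least $1-2^{2-s}$, the new column lies outside the column space and the new row lies outside the row space. The rank then rises by two, so the corank falls by one. W.h.p. this happens for every $n$ and every such point of $\mathcal W(S_n-xI)$. At any point, the corank rises by at most one.

Let $c_j(n)$ be the largest corank at a point of height at most $j$. Then $c_0(n)=0$. By Lemma 2, a point outside the list has the same corank as a point of smaller height. Hence

$$c_j(n+1)\le\max\{c_j(n)-1,\ s,\ c_{j-1}(n)+1\},\qquad j=1,2.$$

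Since $c_j(n)\le n$, we get $c_1(n)\le s$ for $n\ge2n_0$, and then $c_2(n)\le\kappa$ for $n\ge4n_0$. This proves the claim for both $S$ and $S_{N-1}$.

*Step 3: W.h.p., over every algebraically closed field, each subspace of $\mathcal K$ of codimension at most $m$ contains a spread vector.*

We first show that $\dim\mathcal K>h$. The maximal minors of $[e_1,\dots,S^he_1]$ have size at most $N^{h^2}$. If they vanish in characteristic zero or modulo a larger prime, they are zero as integers and so also vanish modulo 2. It thus suffices to treat primes up to $N^{h^2}$.

Suppose that $\dim\mathcal K\le h$. Since $e_1\in\mathcal K$, the projection of $\mathcal K$ onto the last $N-1$ coordinates is invariant under $S_{N-1}$. It contains the off-diagonal part $b$ of the first column of $S$. Therefore $b\in\ker\phi(S_{N-1})$, where $\phi$ is a product of at most $h$ linear factors of the characteristic polynomial of $S_{N-1}$.

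Given $S_{N-1}$ and the prime, there are at most $N^h$ choices of $\phi$. By Step 2, each kernel has dimension at most $h\kappa$. The independent vector $b$ lies in such a kernel with probability at most $(1-\bar p)^{N-1-h\kappa}\le e^{-d/2}$, since $h\kappa$ suitable coordinates determine all the others. The total probability is at most $N^{h^2+h}e^{-d/2}\to0$.

Now suppose that a subspace of codimension at most $m$ contains no spread vector. A generic vector in it separates every pair of coordinates that some vector in it separates. So all its vectors are constant outside one set $U$ with $|U|\le\delta N$. Those that vanish outside $U$ form a subspace $\mathcal K'$ of codimension at most $m+1$ in $\mathcal K$.

Since $\mathcal K$ is invariant under $S$ and $\dim\mathcal K>h$, there is a $z\ne0$ with $S^jz\in\mathcal K'$ for $0\le j\le\lceil\log_2N\rceil$. Let $U_j\subseteq U$ be the union of the supports of $z,\dots,S^jz$. A generic combination of these vectors has support exactly $U_j$, and its image under $S$ vanishes outside $U_{j+1}$. Lemma 5(ii) gives $|U_{j+1}|>2|U_j|$. Iterating contradicts $|U|\le\delta N$.

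*Step 4: Randomness that $S$ does not see.* Call a pair $\{u,w\}$ *neutral* if $S_{uw}=0$. Each pair is neutral with probability at least $1/2$. By Chernoff's bound and a union bound, w.h.p. at least a quarter of the pairs between any two disjoint sets of size at least $\delta N/2$ are neutral. Fix an $S$ with this property and those of Steps 1–3.

Given $S$, each neutral pair independently carries two opposite links with probability $q=p^2/(p^2+(1-p)^2)\in[p^2,1/2]$, and no link otherwise. Generate these links by placing each neutral pair in a pool with probability $2q$, and tossing a fair coin for each pooled pair.

W.h.p. the pool has more than $m$ members. Select $m$ of them in uniformly random order. Write $z_i=e_u-e_w$ for the $i$-th selected pair, and $\zeta_i\in\{0,1\}$ for its coin. Then

$$L=L_0+\sum_{i=1}^m\zeta_iz_iz_i^T, \tag{19}$$

where $L_0$ does not depend on these coins. The selected pairs form a uniform sequence of distinct neutral pairs. Up to an error $o(1)$ in total variation, we may treat them as independent.

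Split the sequence into two halves, each consisting of $4\kappa^2$ blocks of length $3s^2$. For a block $\mathcal B$ and a set $J$ of at most $\kappa$ indices preceding it, define

$$\mathcal K_{\mathcal B}=\{f\in\mathcal K:\ z_j^Tf=0\text{ for all }j\text{ preceding }\mathcal B\},$$

$$E_J=\{v:\ Sv=\theta v,\ \ z_j^Tv=0\text{ for all }j\in J\}.$$

We claim that w.h.p., for all $\mathcal B$ and $J$ and at every point,

$$E_J\ne\{0\}\quad\Longrightarrow\quad\text{some }z_i,\ i\in\mathcal B,\text{ is orthogonal to neither }\mathcal K_{\mathcal B}\text{ nor }E_J. \tag{20}$$

By Steps 1 and 3, both spaces contain a spread vector. The level sets of a spread vector can be grouped into two sides, each larger than $\delta N$. The two resulting cuts divide the agents into four cells, and some two opposite cells both have size at least $\delta N/2$. Every pair between these two cells is separated by both vectors. A random neutral pair therefore works in (20) with probability at least $\delta^2/8$.

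To make this uniform over points, condition on the pairs preceding $\mathcal B$. Let $P'$ have rows $z_j^TK$ for those pairs. Let $P''$ consist of $S-xI$ and the rows $z_j^T$, $j\in J$. Stacking $P'\otimes I$ and $I\otimes P''$ gives an admissible matrix with kernel $\ker P'\otimes\ker P''$.

The row $(z_i^TK)\otimes z_i^T$ is redundant for this matrix exactly when $z_i$ is orthogonal to $\mathcal K_{\mathcal B}$ or to $E_J$. By Lemma 3, (20) fails with probability at most

$$m(m+1)^\kappa\cdot3N^{21}(1-\delta^2/8)^{s^2}\to0.$$

From now on, fix everything except $\zeta_1,\dots,\zeta_m$, and assume (20).

*Step 5: A bound at one point.* Put $\mathcal K^{(1)}=\mathcal K$. Let $\mathcal K^{(2)}$ be the subspace of $\mathcal K$ orthogonal to all $z_j$ in the first half. Fix a point, a half $a\in\{1,2\}$, and the coins in the other half. We claim that

$$\mathbb P\big[\exists\,v\ne0:\ Sv=\theta v,\ \ f^TLv=0\text{ for all }f\in\mathcal K^{(a)}\big]\le e^{-\kappa/2}. \tag{21}$$

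We may assume that the eigenspace is nonzero. Run through the blocks of half $a$, using (20) to choose one index from each. Add the chosen indices to a group $J$ until $E_J=\{0\}$, and then start a new group. By Step 2, a group needs at most $\kappa$ indices, so we obtain $4\kappa$ complete groups.

Each chosen functional $z_i^T$ is nonzero on a subspace of $\mathcal K^{(a)}$ where all the earlier ones vanish. The chosen functionals are therefore independent on $\mathcal K^{(a)}$. Take dual vectors $f_i\in\mathcal K^{(a)}$ for them, and condition on all unchosen coins. By (19),

$$f_i^TLv=c_i^Tv+\zeta_i\,z_i^Tv$$

for fixed vectors $c_i$.

Impose the equations $f_i^TLv=0$ on the eigenspace, one group at a time. Suppose that a nonzero $v$ has survived the earlier groups. The next group contains an $i$ with $z_i^Tv\ne0$, so it removes $v$ with probability at least $1/2$. The left side of (21) is thus at most $\mathbb P[\operatorname{Bin}(4\kappa,1/2)<\kappa]\le e^{-\kappa/2}$.

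*Step 6: All points.* By Cramer's rule, in characteristic zero the space $\mathcal K^{(2)}$ is spanned by vectors $f=Kw$, where each $w$ is an integer vector with entries at most $2^{N^2}$ in size. Let $P^\star$ consist of $S-xI$ and the corresponding rows $f^TL$. This matrix is admissible. By (19), it does not depend on the coins in the first half.

Apply (21) with $a=2$ to the at most $N$ complex eigenvalues of $S$. It follows that w.h.p. $P^\star$ has full column rank at every point of characteristic zero.

Every point where $P^\star$ is rank deficient then contains both a prime number and the monic polynomial $\det(xI-S)$. Such a point is a maximal ideal. No rank-deficient point can therefore strictly contain another, and Lemma 2 shows that they all belong to $\mathcal W(P^\star)$.

A solution of (18) can occur only at one of these at most $N^{21}$ points. Condition on the coins in the second half, and apply (21) with $a=1$ at each of them. The probability that (18) has a solution is at most $N^{21}e^{-\kappa/2}\to0$. This completes the proof of Theorem 2. ∎
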